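# On translation-invariant lattice models without globally Markov Gibbs fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Translation-invariant nearest-neighbour models on $\mathbb Z^d$ are constructed which have stationary Gibbs fields but no Gibbs field with the global Markov property. With finitely many states and hard constraints this happens for every $d\ge2$, and for $d\ge3$ even with a single stationary Gibbs field. With countably many states and $d\ge3$ it happens for strictly positive weights, the Gibbs field being unique and of finite entropy. The case of finitely many states with strictly positive weights is left open.

MARKOV RANDOM FIELDS, GLOBAL MARKOV PROPERTY, GIBBS FIELDS, CONDITIONAL INDEPENDENCE

**1. Introduction.** Over a finite graph, factorization implies the global Markov property with no need of positivity. The local property is weaker: Matúš (1992) proved that it implies the global one exactly when the graph has no induced subgraph made of two disjoint edges. His counterexample places one random variable on both edges, out of sight of the separator. Over $\mathbb Z^d$ factorization is replaced by the Gibbs property, which yields conditional independence across the boundaries of finite sets. Independence across infinite separators, needed in Nelson's (1973) approach to Euclidean fields, has to be established separately.

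This was done under Dobrushin's uniqueness condition and for the maximal and minimal states of attractive systems [Föllmer (1980), Goldstein (1980), Albeverio, Høegh-Krohn and Olsen (1981)]. Entropy arguments handle equilibrium states and special separators [Kuik (1988), Goldstein, Kuik and Schlijper (1990)], and further sufficient conditions appear in Montague and Rajaratnam (2015). On the other hand, an extremal Gibbs field need not be globally Markov [von Weizsäcker (1980), Kessler (1985)], even for a translation-invariant interaction [Israel (1986); for a survey see van Enter, Le Ny and Paccaut (2020)]. To our knowledge these works leave two questions open for translation-invariant models. Is at least one Gibbs field always globally Markov? Is this so when the Gibbs field is unique?

We give negative answers in the following settings.

- With finitely many states and hard constraints, all Gibbs fields can fail to be globally Markov as soon as $d\ge2$ [Theorem 1].
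- For $d\ge3$ such a model can have just one stationary Gibbs field, which is Markov across all coordinate hyperplanes [Theorem 2].
- For $d\ge3$ a model with countably many states and strictly positive weights can have exactly one Gibbs field, of finite entropy, which is not globally Markov [Theorem 3].

Theorem 3 is the main result. We do not settle the classical case of finitely many states and strictly positive weights.

Hiding a parity from the separator is an idea of the earlier counterexamples. We combine it with a nonlinear local constraint which can be cut in two ways, each hiding a different bit.

**2. Lattice preliminaries.** A *system* consists of countably many variables with finite ranges and of *factors*, nonnegative functions of finitely many variables. Each variable enters finitely many factors. An equation is regarded as a factor with values 0 and 1. A distribution is *Gibbs* if almost surely no factor vanishes, and the conditional distribution of any finite set of variables given the others is proportional to the product of the factors involving this set. A system with positive factors has a Gibbs distribution [see Georgii (1988)].

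A *model* on $\mathbb Z^d$ is given by a finite or countable state space $S$ and weights $\lambda:S\to(0,\infty)$ and $\psi_1,\dots,\psi_d:S^2\to[0,\infty)$. Its factors are $\lambda(\xi_x)$ and $\psi_i(\xi_x,\xi_{x+e_i})$, so models are always translation invariant. *Gibbs fields* $\xi=(\xi_x)$ are defined as above, with finite normalizing sums. A model is *positive* if no $\psi_i$ takes the value zero, and *hard* if all its weights are 0 or 1.

Suppose that the variables of a system, then called *registers*, are placed at lattice sites so that each factor involves one site or two adjacent sites. Suppose also that the arrangement is invariant under a subgroup $\Gamma$ of $\mathbb Z^d$ and occupies finitely many $\Gamma$-orbits. Take one translate of the system for each coset of $\Gamma$, with no factors between the translates. Let the state of a site be the tuple of all its registers, discarding tuples of weight zero. If each site holds finitely many registers, this *superposition* is a model with finite $S$.

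LEMMA 1. Let $\mathbb Z^2$ act freely on a graph, with finitely many orbits of vertices and edges. For some $M$ the vertices and edges can be drawn as distinct sites and lattice paths in $\mathbb Z^2\times[0,M)$ so that $z$ acts by the shift $Mz$ and the paths of disjoint edges are at distance at least 2. Prescribed representatives of the vertex orbits can be put in $[0,M)^3$.

PROOF. Place the representatives at generic points of $(0,1)^3$ and draw one edge from each orbit as a generic polygonal arc in $\mathbb R^2\times(0,1)$. The finitely many projected arcs in $(\mathbb R^2/\mathbb Z^2)\times(0,1)$ have no crossings. Hence in the periodic drawing the distances between disjoint edges are bounded away from zero. Dilate by a large integer and approximate periodically by lattice paths. Q.E.D.

Given such a drawing of the variable–factor incidence graph of a system, its *realization* has the following registers.

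- At the site of a variable, and at each interior site of its paths, there is a register with the range of this variable.
- At the site of a factor there is a register ranging over the arguments at which the factor is nonzero, weighted by the factor.

Consecutive registers of a path are joined by a *link*. Its weight is 1 if they agree on the variable and $\eta$ otherwise. For $\eta=0$ the realization is *exact*, and is a recoding of the system.

**3. Conditional independence.** Following Matúš we write $\xi:A\perp B|K$ if $\xi_A$ and $\xi_B$ are conditionally independent given $\xi_K$. The field is *globally Markov* if this holds whenever $K$ separates $A$ from $B$, infinite sets being allowed. Bits are added modulo 2.

LEMMA 2. Let $\xi:A\perp B|K$, let the bits $\alpha,\beta$ be functions of $\xi_A,\xi_B$, respectively, and let the event $D$ be determined by $\xi_K$. If $\xi'$ is defined on the same space and distributed as $\xi$, and $\alpha'=\alpha(\xi')$, then
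$$P(D,\ \xi_K=\xi'_K,\ \alpha\ne\alpha')\le 2P(D,\ \alpha\ne\beta).$$

PROOF. Let $\kappa(\xi_K)$ be a most probable value of $\alpha$ given $\xi_K$. Conditional independence gives $P(D,\alpha\ne\kappa)\le P(D,\alpha\ne\beta)$. On the event on the left hand side, $D$ holds for both fields and $\kappa$ is wrong for one of them. Q.E.D.

The *discrepancy* of a pair of bits $(a,b)$ is $a+b$. For two pairs and four auxiliary bits consider the equations
$$a_1a_2=f_a+g_a,\quad a_1b_2=f_a+g_b,\quad b_1a_2=f_b+g_a,\quad b_1b_2=f_b+g_b.\tag{1}$$
Their sum is $(a_1+b_1)(a_2+b_2)=0$. When this holds there is one solution for each value of $f_a$. [Masking the terms of a sum around a cycle is a cryptographic device, cf. Chaum (1988).]

The *test* of the two pairs with a switch $\theta\in\{0,1\}$ consists of the equations
$$\tilde a_j=\theta a_j,\qquad \tilde b_j=\theta b_j\quad(j=1,2),\qquad f_a=\theta f_a,$$
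together with (1) for the pairs $(\tilde a_j,\tilde b_j)$. If $\theta=0$, all its new bits vanish. If $\theta=1$, it forbids two discrepancies and otherwise has two solutions.

We define two *cuts* of the test. In cut 1 the A-variables are $a_1,a_2,\tilde a_1,f_a$ and the B-variables are $b_1,b_2,\tilde b_1,f_b$. In cut 2 they are $a_1,a_2,\tilde a_2,g_a$ and $b_1,b_2,\tilde b_2,g_b$. To *flip* a pair means to add $(1,1)$ to it.

LEMMA 3. In either cut no equation contains both an A-variable and a B-variable. If the pair other than the $j$th has no discrepancy, then flipping the $j$th pair extends to a bijection of solutions which changes only A- and B-variables of cut $j$.

PROOF. The first claim is read off from the equations. For $j=1$, add $\theta$ to $\tilde a_1,\tilde b_1$ and add $\tilde a_2=\tilde b_2$ to $f_a,f_b$. For $j=2$, add $\theta$ to $\tilde a_2,\tilde b_2$ and add $\tilde a_1=\tilde b_1$ to $g_a,g_b$. Q.E.D.

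**4. Finitely many states.** The first example requires only the equations (1).

THEOREM 1. For every $d\ge2$ there is a hard model with finite $S$ which has a stationary Gibbs field but no globally Markov Gibbs field.

PROOF. For $k\in\mathbb Z$ take bits $a(k),b(k),p(k),q(k)$ with
$$p(k)=a(k)+a(k+1),\qquad q(k)=b(k)+b(k+1).\tag{2}$$
Impose (1) on the pairs $(a(k),b(k))$ and $(p(k),q(k))$, with auxiliary bits indexed by $k$. Each variable with index $k$ is copied, by equations between adjacent sites, over the following subset of $\mathbb Z^2$ shifted by $(4k,0)$:
$$\begin{aligned}
a&:\ ([-4,0]\times\{3\})\cup([0,2]\times[1,3]),& b&:\ ([-4,0]\times\{-3\})\cup([0,2]\times[-3,-1]),\\
p&:\ \{0\}\times[-1,3],& q&:\ \{2\}\times[-3,1],\\
f_a&:\ [0,2]\times\{1\},& f_b&:\ [0,2]\times\{-1\},\\
g_a&:\ \{0\}\times[-1,1],& g_b&:\ \{2\}\times[-1,1].
\end{aligned}$$
Then (1) consists of one-site conditions at $(0,\pm1)$ and $(2,\pm1)$, and (2) of one-site conditions at $(0,3)$ and $(2,-3)$. The model is the superposition of this chain in $\mathbb Z^d$.

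The configurations of the chain are parametrized by arbitrary sequences $a,f_a$ and a nondecreasing sequence $c=a+b$. Independent fair bits $a,f_a$, with $c\equiv0$ in all chains, give a stationary Gibbs field.

Let $\xi$ be any Gibbs field and look at the untranslated chain. The events $\{c(k)=0,c(k+1)=1\}$ are disjoint. They are equally probable, being related by changes of finitely many sites. Hence $c$ is almost surely constant, and $p=q$. By the Gibbs property, $a$ and $f_a$ consist of independent fair bits, independent of $c$ and of the other chains. Suppose that $\xi$ is globally Markov.

First flip all pairs $(a(k),b(k))$ and add $p(k)$ to $f_a(k),f_b(k)$. This preserves the equations and the distribution, and changes nothing on the hyperplane $x_2=0$. Apply Lemma 2 to the two half-spaces, with $\alpha=a(1)$ and $\beta=b(1)+1$. It gives $P(c\equiv0)\ge1/2$.

Next, on the event $D=\{c(0)=0\}$, make the same changes for $k\ge1$ only, flip $(p(0),q(0))$, and add $a(0)$ to $g_a(0),g_b(0)$. Again the equations and the distribution are preserved. The changed sites lie in
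$$\begin{aligned}
A&=(\{0\}\times[-1,3])\cup([0,\infty)\times\{3\})\cup([4,\infty)\times[1,3]),\\
B&=(\{2\}\times[-3,1])\cup([0,\infty)\times\{-3\})\cup([4,\infty)\times[-3,-1]).
\end{aligned}$$
These sets are at distance 2, and $D$ is determined by the sites $(-4,\pm3)$, which lie outside them. Lemma 2 yields $P(D)\le2P(D,a(1)\ne b(1))=0$, a contradiction. Q.E.D.

This model has many stationary Gibbs fields. They can be reduced to one by running the tests along a tree.

THEOREM 2. For every $d\ge3$ there is a hard model with finite $S$ which has exactly one stationary Gibbs field. This field is Markov across every coordinate hyperplane, but no Gibbs field of the model is globally Markov.

PROOF. We recall the structure of the tilings of $\mathbb Z^2$ by the tiles of Robinson (1971). Some tiles are *crosses*, each facing a diagonal direction. The cells of one coset of $2\mathbb Z^2$ carry specially marked crosses, which we call *leaves*, or blocks of level 0. Every block of level $n$ is one of the four quarters of a square block of level $n+1$. The quarters are separated by a row and a column whose only cross is at the centre, and the centres of the quarters face it. A block is determined by its level and the direction of its centre.

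We add directed wires by local rules.

- Each cross emits a horizontal wire towards the side it faces.
- Horizontal wires end only in opposite pairs, at a *junction*, which emits one vertical wire.
- Vertical wires end only at crosses other than leaves. Each such cross receives one from above and one from below.
- Wires start or meet in no other way.

By induction, every block carries a tree of wires leading from its leaves to its centre. Indeed, the wires from the centres of the two upper quarters fill the segment between them. The wire received by the centre of the block from above cannot cross this segment. It cannot start below it either, as the wires of the other crosses stay in their quarters. So it starts at the midpoint, and the lower half is symmetric.

Every row and column of a block contains a cross, which leaves no room for further wires except the one emitted by the centre. Conversely, these trees obey the rules in any tiling exhausted by nested blocks. The blocks of level $n$ cover all but a fraction $O(2^{-n})$ of the plane and differ only in the middle row and column. Thus the wired tilings have exactly one stationary distribution.

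The *children* of a cell are the neighbours whose wires enter it. Give each cell a pair $(a,b)$. At every cell other than a leaf, require $a$ to be the sum of the children's $a$, and likewise for $b$. At every cell put a test of the left and right neighbours, in this order, switched on if both are children. Put another such test on the lower and upper neighbours.

In the model, the state of a site records its position in a periodic partition of $\mathbb Z^d$ into cubes of side $M$. All cubes over the same cell of $\mathbb Z^2$ carry the same wired tile, recorded at all their sites, and the tiles obey the rules. Each two-dimensional layer of cubes carries its own exact realization of the above equations [Lemma 1].

Consider a Gibbs field and condition on the partition and the tiling. A discrepancy propagates to all ancestors, so the tests allow at most one discrepant leaf in a tree. The discrepancy can be moved to any of the infinitely many other leaves by a finite change. Hence almost surely there is none. Flipping two leaves of a tree is also a finite change, and so is changing the solution of one test. It follows that the bits $a$ of the leaves, and the bits $f_a$ of the tests switched on along their trees, are independent and fair [to flip one leaf of a finite set, flip another one outside this set].

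This determines a stationary Gibbs field completely. Stationary fields of maximal entropy exist and are Gibbs [Ruelle (1978), Chapter 4]. So there is exactly one stationary Gibbs field, and it is the only field of maximal entropy.

The hyperplane property now follows by the usual entropy argument. Let $\zeta_k$ be the restrictions of the field to consecutive hyperplanes, and let $h$ be the entropy per site of a hyperplane. The Markov chain with the same distribution of $(\zeta_0,\zeta_1)$ is stationary and obeys the constraints. Its entropy is $h(\zeta_1|\zeta_0)\ge h(\zeta_1|\zeta_0,\zeta_{-1},\dots)$. It therefore coincides with our field.

Finally take any Gibbs field. Choose the origin so that, with positive probability, it is the initial corner of a cube over a leaf. Call this event $D$, and work in the layer of this cube. At the cell $(x,y)$ use cut 1 for the horizontal test if $x>0$, cut 1 for the vertical test if $y>0$, and cut 2 otherwise. Let $A$ and $B$ be the unions of the paths of all A-variables and of all B-variables. By Lemmas 1 and 3 they are not adjacent.

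On $D$ flip the leaf at the origin and all its ancestors. At a junction, the leaves descending from the left child lie to its left, and those from the right child to its right. The analogue holds vertically at a cross. So every ancestor with two children is entered through the pair which its cut allows us to flip. Lemma 3 extends the flip to a distribution-preserving change inside $A\cup B$. Let $\alpha,\beta$ be the two bits of the leaf on $D$, and zero off $D$; note that $D$ is visible at the sites of both bits. The global Markov property would give $P(D)\le2P(\alpha\ne\beta)=0$. Q.E.D.

**5. A random forest.** To obtain positivity and full uniqueness we replace the tiling by a random structure. Let $u_1=(1,0)$, and let $u_{n+1}$ be $u_n$ turned counterclockwise by a right angle, $n\in\mathbb Z$. Put $L_1=1$. For $n\ge2$ choose in turn $\rho_n\in(0,1)$ and an integer $L_n>L_{n-1}$ with
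$$(2L_{n-1}+1)\rho_n\le 2^{-n}/20,\qquad (1-\rho_n)^{L_n-L_{n-1}}\le2^{-n}/20 .$$
For $n\ge0$ let $\varepsilon_n=2^{-n}(2L_{n+1}+1)^{-2}/1000$.

A *node* is a pair $v=(n,z)$ with *level* $n\ge0$ and $z\in\mathbb Z^2$; we write $\varepsilon_v=\varepsilon_n$. Each node has a bit $s(v)$ and is *active* if $s(v)=1$. Levels 0 and 1 are always active. For $n\ge2$ the activities on the lines parallel to $u_n$ are stationary Markov chains, all mutually independent. At each step such a chain keeps its value with probability $1-\varepsilon_n$, and otherwise draws a new value, equal to 1 with probability $\rho_n$. Let $\Pi_v$ be the transition probability from $s(n,z)$ to $s(n,z+u_n)$, and put $\Pi_v=1$ at level 1.

The *parent* of an active node $(n,z)$ is $(n+1,z)$ if this node is active. Otherwise it is $(n,z+u_n)$ if that node is active. In all other cases a node has no parent. Thus $(n,z)$, $n\ge1$, has two *candidates* for children, the *lower* one $(n-1,z)$ and the *rear* one $(n,z-u_n)$. The candidate of odd level gets the number 1, the other the number 2.

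The quadrants $Q_n=\{z;\ \langle z,u_n\rangle>0,\ \langle z,u_{n-1}\rangle\ge0\}$, $n=1,\dots,4$, partition $\mathbb Z^2-\{0\}$. Put $j(z)=1$ on $Q_1\cup Q_3$ and $j(z)=2$ elsewhere. The node $o=(0,0)$ together with its ancestors is called the *ray*.

LEMMA 4. There is an event $E$, determined by the activities, with $P(E)>0.94$, on which the following hold. The ray is infinite, and the sum of $\varepsilon_v$ over it is less than $0.001$. Whenever a node $(n,z)$ of the ray has two children, the child on the ray has the number $j(z)$.

PROOF. Index the lines of level $n\ge2$ by $k=\langle z,u_{n-1}\rangle$. Let $E_n$ be the event that, inside the box $[-L_{n+1},L_{n+1}]^2$, the activity is constant on each of these lines, the lines with $|k|\le L_{n-1}$ are inactive, and some line with $L_{n-1}<k\le L_n$ is active. Let $k_n$ be the least such $k$, and $k_0=k_1=0$. Then
$$1-P(E_n)\le(2L_{n+1}+1)^2\varepsilon_n+2^{-n}/10,$$
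so $E=\bigcap E_n$ has probability above $0.94$.

On $E$ the ray is a spiral. By induction, its nodes of level $n\ge1$ lie at
$$z=k_nu_{n-1}+ku_n,\qquad -k_{n-1}\le k\le k_{n+1}.$$
There are at most $2L_{n+1}+1$ of them, which bounds the sum.

If $k>0$, the ray comes from level $n$, and $z\in Q_n$. If $k=-k_{n-1}$, it comes from level $n-1$, and either $z\in Q_{n-1}$ or $n=1$, $z=0$. In both cases the child has the number $j(z)$. If $-k_{n-1}<k\le0$, then $z$ lies in $[-L_n,L_n]^2$, on the line of level $n-1$ with index $-k\in[0,k_{n-1})$. This line is inactive, so there is only one child. Q.E.D.

Now give each node a pair $w(v)=(a(v),b(v))$, generated downwards. A node without a parent receives a uniform pair with probability $\varepsilon_v$, and $(0,0)$ otherwise.

At a node $v$ with children, a *fault* occurs with probability $\varepsilon_v$, and then the children receive independent uniform pairs. Without a fault, their bits $a$ are uniform subject to having the sum $a(v)$, and their discrepancies vanish, with one exception. If $v$ has a discrepancy, it selects the lower candidate with probability $\varepsilon_v$ and the rear one otherwise. The selected candidate inherits the discrepancy if it is a child.

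For $v$ of level at least 1, let $\Phi_v$ be the product of $\Pi_v$, the conditional probability of the children's pairs given $w(v)$, and, if $v$ has no parent, the probability of $w(v)$. This is a strictly positive factor. Its arguments, the *terminals* of $v$, are the pairs of $v$ and of its two candidates, and the tuple $\sigma$ of the six activities which determine the parent and the children of $v$.

LEMMA 5. The system $(\Phi_v)$ has exactly one Gibbs distribution. Under it the activities have the distribution described above. Moreover, given activities in $E$,

(i) flipping all pairs of the ray preserves the distribution;

(ii) with probability at least $0.999$ there is no discrepancy on the ray or at children of its nodes, and at each of its nodes other than $o$ the bit $a$ is the sum of the children's bits.

PROOF. Take any Gibbs distribution. Given all other variables, a node is active with a probability bounded below in terms of its level. So almost surely every horizontal or vertical half-line contains infinitely many active nodes of each level. A chain of parents or of children can then stay at one level for finitely many steps only. Hence every node has finitely many descendants, and every infinite line of ancestors rises through all higher levels.

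Let $\Lambda$ be a finite set of activities, and fix the other activities. There is a finite set $U$ of nodes which contains all $v$ with $\Phi_v$ involving $\Lambda$, and which is closed under taking children whatever the values on $\Lambda$. Sum the product of the relevant factors over the pairs in $U$, starting from the childless nodes. What remains is the terms $\Pi_v$ and terms not involving $\Lambda$. Thus the activities are Gibbs for $(\Pi_v)$. Positive finite Markov chains have unique Gibbs distributions [Georgii (1988), Chapter 3], so the activities are distributed as claimed.

Almost surely every infinite line of ancestors contains infinitely many nodes with two children. Otherwise it contains a node, of some level $m$, whose parent has level $m+1$ and whose infinitely many ancestors all have one child. Distinct such nodes of level $m$ have no common ancestor. Sending each to its first ancestor of level $n>m$ is therefore injective, and it commutes with translations. By the mass transport principle [Lyons and Peres (2016), Chapter 8] their density is at most $\rho_n$ for every $n>m$, hence zero.

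Condition on the activities. The Gibbs property says that the pairs of the descendants of a node, given all other pairs, are generated by the above rules, and similarly for a tree with a root. Along an infinite line of ancestors, run the rules downwards from two different values at a remote node, with the same random choices. The bits $a$ agree after the first node with two children. The discrepancies agree after the first change of level at which the rear candidate is selected, and each change of level has this effect with probability at least $1/2$. So the remote value is forgotten. This determines the distribution on each tree given all other trees, and proves uniqueness.

Flipping the ray changes no factor, so the same uniqueness gives (i). The event in (ii) can fail only through a fault on the ray, or through a discrepancy inherited from an arbitrarily remote ancestor. The former has probability below $0.001$ by Lemma 4, and the latter has probability zero. Q.E.D.

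**6. Positive weights.** It remains to turn the factors $\Phi_v$ into positive nearest-neighbour weights in such a way that a separator does not see the flip of the ray.

THEOREM 3. For every $d\ge3$ there is a positive model with countable $S$ which has exactly one Gibbs field. This field is stationary, the state of a site has finite entropy, and the field is not globally Markov.

PROOF. *Step 1: reweighting.* Put $R_0=1$ and $R_n=R_{n-1}/\varepsilon_n$. For a node of level $n$ let $\varphi(v)=R_n$ if it has a discrepancy, and $\varphi(v)=1$ otherwise. Obtain $F_v$ from $\Phi_v$ by multiplying by $\varphi(v)$ if $v$ has a parent, and dividing by $\varphi$ of each child. The inserted terms cancel between parent and child, or equal 1 at level 0. So $(F_v)$ has the same Gibbs distribution.

Let $v$ have $\ell$ children. Call its terminals *balanced* if $w(v)$ is the sum of the children's pairs and at most one child has a discrepancy. Put
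$$\gamma_v=\Pi_v(1-\varepsilon_v)^2\,2^{1-\ell}$$
if $v$ has a parent and $\ell\ge1$, and $\gamma_v=0$ otherwise. For balanced terminals $F_v>\gamma_v$. Indeed, passing a discrepancy to the rear child costs $1-\varepsilon_n$, while the cost $\varepsilon_n$ of passing it to the lower child is cancelled by $R_n/R_{n-1}$. If in addition $\gamma_v>0$ and neither $v$ nor its children have a discrepancy, then
$$\gamma_v/F_v\ge(1-\varepsilon_v)^2.\tag{3}$$
We can therefore write
$$F_v=G_v+\gamma_v1_{\rm balanced}+\delta_n,\tag{4}$$
with a constant $0<\delta_n\le\varepsilon_n\min F_v$ and with $G_v>0$. Like $F_v$, the function $G_v$ does not depend on the pair of a candidate which is not a child.

*Step 2: equations.* Denote by $(a_0,b_0)$ the pair of $v$ and by $(a_j,b_j)$ that of its candidate $j$. Let $r_0=1$, and let $r_j$ indicate that the candidate $j$ is a child. Introduce a *mode* $m\in\{0,1,2\}$. Put $\omega_j=1$ if $m=2$, or if $m=0$ and $r_j=1$; otherwise put $\omega_j=0$. Replace $F_v$ by the following factors, each equation being a separate factor.

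- The equations $\hat a_j=\omega_ja_j$ and $\hat b_j=\omega_jb_j$, $j=0,1,2$.
- The equations $a_0=r_1a_1+r_2a_2$ and $b_0=r_1b_1+r_2b_2$, imposed only if $m=1$.
- The test of the two candidates, with $\theta=1$ exactly when $m=r_1=r_2=1$.
- A *central factor* of $(\sigma,m,\hat a,\hat b)$, equal to $G_v(\sigma,\hat a,\hat b)$, $\gamma_v2^{-\theta}$, $\delta_n$ for $m=0,1,2$, respectively.

Each equation involves only $\sigma$, $m$ and the bits displayed in it. Summation over the new variables gives the three terms of (4).

*Step 3: positivity.* The shape of the incidence graph repeats with period 4 in the level [the activities of levels 0 and 1 are counted as one-valued variables]. Identifying levels modulo 4 gives a graph to which Lemma 1 applies. Realize the system by drawing each level along the drawing of its residue. Every register, other than the original variables $s,a,b$, belongs to the replacement of one factor $F_v$. We call it *internal* to $v$ and give it the level of $v$. The links of this replacement get the parameter $\eta_n$.

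For $m=2$ the central factor has one value for each assignment of the terminals. Regard these values as an unknown vector $t$. The sum of the weights over the internal registers is a function of the terminals, and it depends affinely on $t$ with coefficients polynomial in $\eta_n$. For $\eta_n=0$ it is $F_v-\delta_n+t$. Hence for small $\eta_n$ exactly one $t$ makes this sum equal to $F_v$, and $t\to\delta_n$ as $\eta_n\to0$.

Fix $\eta_n>0$ so small that $t>0$ and that, for all values of the terminals, the conditional distribution of the internal registers is within $\varepsilon_n$ in total variation of that in the exact realization. All factors are now positive. In a Gibbs distribution the terminals are Gibbs for $(F_v)$. Given them, the internal registers of distinct nodes are independent, with prescribed distributions. By Lemma 5 there is exactly one Gibbs distribution.

*Step 4: the model.* Form the superposition in $\mathbb Z^d$. Each translate is Gibbs given the others, so the Gibbs distribution is again unique, with independent translates. It is therefore stationary.

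A site holds a bounded number of registers of each level, with ranges of bounded size. A node of level $n\ge2$ is active or has a nonzero pair with probability at most $\rho_n+\varepsilon_n$. If all terminals of $v$ vanish, then $\gamma_v=0$, and all its internal registers vanish with probability at least $1-2\varepsilon_v$. So a register of level $n$ is nonzero with probability $O(2^{-n})$. Consequently the entropies of the registers at a site are summable, and almost surely only finitely many of them are nonzero.

Let $S$ be the countable set of tuples with finitely many nonzero entries. Divide each factor of level $n\ge3$ by its value at zero. The products $\lambda$ of the one-site factors and $\psi_i$ of the links are then finite products of positive numbers, and they define a positive model.

A Gibbs field of this model is Gibbs for the system of registers, by further conditioning. Conversely, under the distribution constructed above, the conditional probabilities of any two elements of $S^\Lambda$, with $\Lambda$ finite, are in the ratio of their weights, since they differ in finitely many registers. As these probabilities add up to 1, the normalizing sum is finite. This holds for every boundary condition, because each has positive probability. So the model has exactly one Gibbs field $\xi$.

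*Step 5: the separator.* In the untranslated copy give the test at $(n,z)$ the cut $j(z)$. In particular all $a(v)$ are A-variables and all $b(v)$ are B-variables. This choice respects the identification of levels modulo 4. By Lemma 3 and Step 2, no factor contains variables of both kinds. Let $A$ and $B$ be the unions of their paths, and $K=\mathbb Z^d-(A\cup B)$. By Lemma 1, $K$ separates $A$ from $B$.

Construct $\xi'$ as follows. Keep the other translates and all activities. On $E$ flip the pairs of the ray. Keep the internal registers of the nodes whose terminals are unchanged. At each remaining node, independently, draw them from the conditional distribution given the new terminals, coupled so as to agree with $\xi$ on $K$ with the largest possible probability. By Lemma 5(i), $\xi'$ is distributed as $\xi$.

Assume $E$ and the event of Lemma 5(ii), and let $v$ have a changed terminal. We claim that the coupling at $v$ fails with probability at most $4\varepsilon_v$. By Step 3 it suffices to obtain $2\varepsilon_v$ for the exact realization.

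If $v$ is not on the ray, the changed pairs belong to candidates which are not children. The mode is 0 or 1 with probability at least $1-\varepsilon_v$. In these modes neither the weights nor the new variables of Step 2 depend on the changed pairs. Only the registers holding these pairs change, and they lie in $A\cup B$.

If $v$ is on the ray, the changed pairs are those of $v$ and of one child. By (3) the mode is 1 with probability at least $1-2\varepsilon_v$, the same before and after the flip. With one child the test is off and no new variable changes. With two children, the flipped child has the number $j(z)$ by Lemma 4, and the other has no discrepancy. Lemma 3 then matches the solutions, which have equal weights, by a change inside $A\cup B$. This proves the claim.

The pair of a node of level $n$ enters at most three factors $F_v$, all of level at least $n$. So by Lemma 4 the couplings fail with total probability at most $0.012$. With $\alpha=a(o)$ and $\beta=b(o)$ we obtain
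$$P(\xi_K=\xi'_K,\ \alpha\ne\alpha')\ge0.94-0.001-0.012>0.9,\qquad P(\alpha\ne\beta)\le0.061 .$$
By Lemma 2, $\xi:A\perp B|K$ does not hold. Q.E.D.

**7. Remarks.** The dimension in Theorem 1 cannot be lowered. A model on $\mathbb Z$ with finite $S$ which has a Gibbs field has a nonzero irreducible block in its transfer matrix. The Perron–Frobenius Markov chain of this block is Gibbs and globally Markov. We do not know whether Theorems 2 and 3 hold for $d=2$.

Theorem 2 shows that, at least with hard constraints, the entropy argument for hyperplanes has no extension to all separators. The separators in Theorems 2 and 3 are nevertheless simple: each is periodic within every quadrant of a slab.

The weights in Theorem 3 are positive but not uniformly so, and the proof needs the errors along the ray to be summable. The state space cannot simply be truncated, since with finitely many levels the ray would end. Whether a positive model with finitely many states always has a globally Markov Gibbs field remains open.
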